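# THE OPTIMAL CONVERGENCE EXPONENT FOR STRUCTURED MONOTONE VARIATIONAL INEQUALITIES WITH BLOCKS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities over a known compact convex set in which the mapping splits into $N$ uniformly bounded monotone blocks of a fixed dimension $d\ge2$, each available only through its function values. Only evaluations are counted, and they may be made at points that violate the coupling constraints. We present a deterministic prediction-correction method whose weak gap per block after $k$ evaluations of the mapping is $O(k^{-2(d+1)/(d-1)})$, up to logarithmic factors in $k$. The constants depend only on $d$, and continuity is not required. The exponent is optimal among bounds uniform in $N$, even for Lipschitz mappings and for randomized methods that visit the blocks in any predetermined order. For planar blocks the optimal exponent is therefore 6, compared with 1 in the classical estimate. The same method reaches accuracy $\varepsilon$ in $O(N^{(d-1)/(2d)}\ln^6(1/\varepsilon))$ evaluations.

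*Mathematics subject classification:* 65K10, 90C25, 90C33, 90C60.

*Key words:* Structured variational inequality, Monotonicity, Prediction-correction method, Oracle complexity.

## 1. Introduction

We consider the problem of finding $x^*\in\mathcal D$ such that

$$\sum_{i=1}^N(x_i-x_i^*)^Tf_i(x_i^*)\ge0,\qquad\forall\,x\in\mathcal D.\tag{1.1}$$

Here $\mathcal D\subset\mathcal X_1\times\dots\times\mathcal X_N$ is a known convex set, $\mathcal X_i\subset\mathbb R^d$, and each $f_i:\mathcal X_i\to\mathbb R^d$ is monotone. We write $F=(f_1,\dots,f_N)$ and measure the accuracy of $\bar x\in\mathcal D$ by the weak gap per block,

$$\operatorname{Gap}(\bar x)=\sup_{u\in\mathcal D}\frac1N\sum_{i=1}^Nf_i(u_i)^T(\bar x_i-u_i).\tag{1.2}$$

In network equilibrium models $N$ is large and $d$ is small. A block may be a road shared by $d$ classes of vehicles, or a street whose two directions interact [3]. The interaction need not be symmetric, so in general there is no objective function.

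He, Liao and Qian [10] studied the two-block problem with linear coupling when the mappings have no explicit form. They stressed that a function value may require a costly experiment, while the constraints are given data. They therefore sought a linearly convergent decomposition method with very few evaluations per iteration, and proved convergence of an explicit Gauss-Seidel scheme with a correction step. Their setting raises a basic question: *if only function values are expensive, how many does a structured problem need?*

For Lipschitz $F$, extragradient-type methods give $\operatorname{Gap}=O(1/k)$ after $k$ evaluations [14]. Alternating direction methods for convex programs have the same order [11]. For merely bounded $F$ the standard rate is $O(1/\sqrt k)$. The order $1/k$ is optimal when the constraint matrix is accessed only through matrix-vector products [18], but that lower bound charges for the known part of the problem. Cutting-plane methods converge linearly, with a number of evaluations proportional to $N$ [15].

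Separate counts for separate oracles are obtained in [7, 16] for saddle-point problems under smoothness assumptions. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4], with its weighted version [8]. For convex minimization they use a nearly linear total number of block subgradients, choosing each block to evaluate in response to the preceding answers. They also note that interior-point methods need about $\sqrt N$ passes over all blocks of bounded size. Both approaches work with the epigraph of an objective function.

We determine the optimal exponent for (1.1) in every fixed block dimension $d\ge2$. A *round* is one evaluation of $F$ at a point of $\mathcal X_1\times\dots\times\mathcal X_N$. As in [10], this point need not satisfy the coupling constraints. Computations with $\mathcal D$ and with the observed values are exact and are not charged. The output must lie in $\mathcal D$.

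**Assumption A.**

A1. Each $\mathcal X_i$ is a closed convex subset of the unit ball of $\mathbb R^d$, and $\mathcal D$ is nonempty, closed and convex. These sets are known.

A2. Each $f_i$ is monotone on $\mathcal X_i$, that is, $(x-y)^T(f_i(x)-f_i(y))\ge0$, and $\|f_i(x)\|\le1$.

**Theorem 1.1.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. Under Assumption A, a deterministic method finds $\bar x\in\mathcal D$ with $\operatorname{Gap}(\bar x)\le\varepsilon$ in at most*

$$C\min\Big\{\varepsilon^{-\frac{d-1}{2(d+1)}},\ N^{\frac{d-1}{2d}}\Big\}\ln^6\frac1\varepsilon\tag{1.3}$$

*rounds, where $C$ depends only on $d$.*

Our lower bound covers more than rounds. A method has a *predetermined schedule* if it evaluates one block at a time, in an order fixed before any value is observed. The order may be random and may depend on $\mathcal D$. Each evaluation point may depend on all earlier values. Rounds, Gauss-Seidel sweeps and random sampling of blocks are examples.

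**Theorem 1.2.** *Let $d\ge2$. There is $c>0$, depending only on $d$, with the following property. For every $k\ge1$ there are $N=O(k^{3+4/(d-1)})$ and polytopes $\mathcal X_i$, $\mathcal D$ satisfying A1 such that, for every randomized method with a predetermined schedule of $kN$ block evaluations, some $1$-Lipschitz mappings satisfying A2 give*

$$\operatorname{Gap}(\bar x)\ge c\,k^{-\frac{2(d+1)}{d-1}}$$

*with probability at least $2/3$.*

Thus, uniformly in $N$ and up to logarithms, the optimal rate is $k^{-6}$ for $d=2$, $k^{-4}$ for $d=3$, and faster than $k^{-2}$ for every fixed $d$. Neither Lipschitz continuity nor Gauss-Seidel updating improves the exponent. These are results about the number of evaluations: our subproblems are much heavier than projections.

The method uses Fitzpatrick's linearization of monotonicity [6], inscribed ellipsoids [19], and variable barrier weights in the spirit of [12]. Cutting planes and barriers were combined in [4]. Our correction step is related to the approximation of convex bodies through nets on spheres [5]. The lower bound follows the tradition of [1, 13]. It uses pointer chasing [17] and secret sharing by random linear codes [2].

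Section 2 contains the preliminaries and Section 3 describes the method. Section 4 proves its contractive property, from which Section 5 derives Theorem 1.1. Theorem 1.2 is proved in Section 6, and Section 7 concludes.

## 2. Preliminaries

The letters $C,c$ denote positive constants depending only on $d$. We put $n=2d+1$ and let $\mathcal B$ be the unit ball of $\mathbb R^n$. For a set $\mathcal I$ of blocks we write

$$\operatorname{av}_{\mathcal I}a_i=\frac1N\sum_{i\in\mathcal I}a_i,$$

and omit $\mathcal I$ when it contains all blocks. The divisor is always $N$.

The method has two parameters: an integer $T\ge4$ and a tolerance $\tau\le1/10$, assumed sufficiently small in terms of $d$. We set

$$\Lambda=\ln(1/\tau),\qquad\delta=T^{-2/(d-1)}.$$

For $z=(x,v,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, define

$$q(z)=x^Tv,\qquad\gamma(z)=x^Tv-s-5\tau.$$

An *observation* of block $i$ is a point $w=(y,f_i(y),y^Tf_i(y))$ with $y\in\mathcal X_i$. It defines the function

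$$\ell_w(z)=q(z-w)-\gamma(z)-3\tau=s-x^Tf_i(y)-y^Tv+y^Tf_i(y)+2\tau.\tag{2.1}$$

This function is affine, with gradient of norm at most $\sqrt3$. By monotonicity, $\ell_w(w')\ge2\tau$ for any two observations of the same block. Let

$$\mathcal Z_i=\{(x,v,s)\mid\operatorname{dist}(x,\mathcal X_i)\le\tau,\ \|v\|\le2,\ |s|\le2\}.$$

This set has diameter at most 7, and $|\gamma|\le5$ on it. The information collected about block $i$ is recorded in the convex set

$$\mathcal Q_i=\{z\in\mathcal Z_i\mid\ell_w(z)\ge0\text{ for every observation }w\text{ of block }i\text{ made so far}\}.$$

It contains every possible observation of that block.

To *probe* block $i$ at $z=(x,v,s)\in\mathcal Z_i$ means to evaluate $f_i$ at the projection $y$ of $x$ onto $\mathcal X_i$ and to update $\mathcal Q_i$. The resulting observation satisfies $q(z-w)\le3\tau$, and hence

$$\ell_w(z)\le-\gamma(z).\tag{2.2}$$

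The coupling enters through the compact convex set

$$\mathcal V=\Big\{z\in\prod_i\mathcal Q_i\ \Big|\ x\in\mathcal D,\ \ \sigma(z)\ge0\Big\},\qquad\sigma(z)=\min_{u\in\mathcal D}\operatorname{av}(v_i^Tu_i-s_i).$$

The sets $\mathcal Q_i$ and $\mathcal V$ only shrink during the computation. Taking $u=x$ gives

$$\operatorname{av}\gamma(z_i)\ge-5\tau,\qquad\forall\,z\in\mathcal V.\tag{2.3}$$

**Lemma 2.1.** *There is a fixed $z^*$ such that, at all times, $z^*\in\mathcal V$, $|s_i^*|\le1$ and $z_i^*+\tau\mathcal B\subset\mathcal Q_i$ for every $i$.*

*Proof.* Let $G$ be the closed convex hull of the tuples $(u_i,f_i(u_i),u_i^Tf_i(u_i))_{i\le N}$ with $u\in\mathcal D$. By the minimax theorem,

$$\max_{z\in G}\sigma(z)=\min_{u\in\mathcal D}\max_{z\in G}\operatorname{av}(v_i^Tu_i-s_i)\ge0.$$

Let $z^*$ be a maximizer. Every point of $G$ satisfies $x\in\mathcal D$, $\|v_i\|\le1$, $|s_i|\le1$, and $\ell_w(z_i)\ge2\tau$ for all observations $w$ of block $i$. The assertions follow. ∎

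The output $\bar x$ of the method will be a solution of

$$\Delta=\min_{\bar x\in\mathcal D}\max\Big\{\operatorname{av}(v_i^T\bar x_i-s_i)\ \Big|\ z\in\prod_i\mathcal Q_i,\ x\in\mathcal D\Big\}.\tag{2.4}$$

**Lemma 2.2.** *Let $\mathcal J$ contain at least $N/2$ blocks, and let $w_i$, $i\in\mathcal J$, be observations already made. If $\operatorname{av}_{\mathcal J}\ell_{w_i}(z_i)\le\Theta$ on $\mathcal V$, then $\operatorname{Gap}(\bar x)\le16\Theta$.*

*Proof.* Since $\mathcal Q_i$ contains all possible observations, $0\le\operatorname{Gap}(\bar x)\le\Delta\le4$. By the minimax theorem, some $z'$ admissible in (2.4) has $\sigma(z')=\Delta$. The point $(z'+z^*)/2$ has $\sigma\ge\Delta/2$ and $|s_i|\le3/2$. Increase each of its $s_i$ by $\Delta/8$. The new point lies in $\mathcal V$ and has $\ell_{w_i}\ge\Delta/8$ for $i\in\mathcal J$. Hence $\Theta\ge\Delta/16$. ∎

**Lemma 2.3.** *Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite and $y\in\mathbb R^n$. There is a symmetric matrix $A$ with*

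$$\operatorname{tr}A=\operatorname{tr}M-n+(\|y\|-n\|M-I\|)_+$$

*such that $ty+(I+2tA)^{1/2}\mathcal B\subset\operatorname{conv}(\mathcal B\cup(y+M\mathcal B))$ for all small $t>0$.*

*Proof.* Put $A=M-I+A_1$, where $A_1=yy^T/\|y\|-\|M-I\|I$ if $\|y\|>n\|M-I\|$, and $A_1=0$ otherwise. For a unit vector $u$, let $\phi=y^Tu+\|Mu\|-1$. Since

$$|y^Tu|-\|M-I\|\le|y^Tu|-\big|\|Mu\|-1\big|\le|\phi|,$$

we have $u^TA_1u\le|\phi|$. Thus $y^Tu+u^TAu\le\phi+|\phi|$. For small $t\le1/2$, the support function of the left-hand set at $u$ is

$$t\,y^Tu+\sqrt{1+2t\,u^TAu}\le1+2t\phi_+\le\max\{1,1+\phi\}.$$

The last expression is the support function of the convex hull. ∎

We also use Grünbaum's theorem [9]: a half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of its volume.

## 3. The Framework of the Proposed Method

By (2.2), a point of $\mathcal Q_i$ with $\gamma>0$ can be removed by a probe. The method maintains a bound on how large $\gamma$ can still be. Let $C_0\ge5$ be a constant depending only on $d$, to be fixed in Section 4, and put $L=C_0\Lambda^2$.

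**Definition 3.1.** *A profile of level $\mu$ is a family of continuous convex functions $\omega_i:\mathcal Z_i\to[1,\tau^{-4}]$ such that*

$$\operatorname{av}\omega_i(z_i)\le L,\qquad\forall\,z\in\mathcal V,\tag{3.1}$$

$$\gamma(\zeta)\le C_0\big(\mu\,\omega_i(\zeta)+\delta\min\{1,\mu\,\omega_i(\zeta)^2\}\big),\qquad\forall\,\zeta\in\mathcal Q_i,\ \forall\,i.\tag{3.2}$$

Further observations preserve these properties. The functions $\omega_i\equiv1$ form a profile of level 1. One iteration turns a profile of level $\mu$ into a profile of level

$$\mu^+=5\tau+C_0\Big(\frac{\mu L}T+\delta\min\Big\{\frac{\sqrt\mu\,L}T,\ \frac{\mu NL^2}{T^2}\Big\}\Big).\tag{3.3}$$

### 3.1. Prediction

The prediction finds a center and a local norm for nearly every block. Start with $\mathcal I=\{1,\dots,N\}$, and repeat the following *pass* while $|\mathcal I|>\tau N$.

**Step 1.** Set $m=N/|\mathcal I|$. Let $\bar\omega_i=1+\omega_i/L+m$ for $i\in\mathcal I$, and $\bar\omega_i=1+\omega_i/L$ otherwise.

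**Step 2.** Solve the following problem in $z$, symmetric matrices $E_i\succ0$ and weights $r_i$:

$$\begin{aligned}\max\quad&\operatorname{av}\,r_i\big(\ln\det E_i-(n+1)\ln r_i\big)\\ \text{s.t.}\quad&z\in\mathcal V,\quad z_i+E_i\mathcal B\subset\mathcal Q_i,\quad r_i\ge\bar\omega_i(z_i),\quad\operatorname{av}r_i\le3.\end{aligned}\tag{3.4}$$

In one round, probe every block at a maximizer $\zeta_i$ of $\gamma$ on $z_i+\frac14E_i\mathcal B$. Call the observation $w_i$. Let $\mathcal K$ be the set of blocks for which the updated $\mathcal Q_i$ no longer contains $z_i+\frac12E_i\mathcal B$. Repeat Step 2 until

$$\operatorname{av}_{\mathcal K}r_i\le1/T.\tag{3.5}$$

**Step 3.** For the last solution, put $\beta_i=-\gamma(z_i)$ and $\|h\|_i=\|E_i^{-1}h\|$. *Accept* every $i\in\mathcal I\setminus\mathcal K$ with

$$\beta_i\le8m\mu^+\qquad\text{and}\qquad\|E_i^{-1}\|\le\tau^{-2}.\tag{3.6}$$

For each accepted block, store $z_i,E_i,\beta_i,w_i$, remove $i$ from $\mathcal I$, and define

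$$\omega_i^+(\zeta)=m\,(1+\|\zeta-z_i\|_i).\tag{3.7}$$

After the last pass, set $\omega_i^+\equiv1/\tau$ for the blocks left in $\mathcal I$.

### 3.2. Correction

The correction treats the accepted blocks independently and in parallel. For each of them it runs the following procedure twice, once with $|h|_*=\|h\|$ and once with $|h|_*=4\sqrt{\beta_i}\,\|h\|_i$. We shall see that both are Euclidean norms satisfying

$$q(h)\le|h|_*^2\le\tau^{-6}\|h\|^2.\tag{3.8}$$

**Step 4.** Diagonalize $q$ in a basis that is orthonormal for $|\cdot|_*$. Exactly $d$ coefficients are positive, and by (3.8) none exceeds 1. Let $Hh\in\mathbb R^d$ consist of the corresponding coordinates of $h$. Then

$$q(h)\le\|Hh\|^2\le|h|_*^2.\tag{3.9}$$

Put $a(\zeta)=H(\zeta-w_i)$ and $b_0=a(z_i)$.

**Step 5.** Let $\mathcal R$ be the set of numbers $2^j\sqrt\tau$, $j\ge0$, not exceeding $14\tau^{-3}$. Form a finite set $\mathcal N\subset\mathbb R^d$ consisting of the origin and, for each $\rho\in\mathcal R$, a smallest $\sqrt\delta\rho$-net in each of the sets

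$$\{b\mid\|b\|=\rho\},\qquad\{b\mid\|b\|=\|b_0\|-\rho,\ \|b-b_0\|\le3\rho\}.\tag{3.10}$$

The second set is used only if $\|b_0\|\ge4\rho$.

**Step 6.** For each $b\in\mathcal N$, consider

$$\psi_b(\zeta)=\gamma(\zeta)-\|a(\zeta)-b\|^2,$$

which is concave by (3.9). While $\max_{\mathcal Q_i}\psi_b>\tau$, probe the block at the centroid of $\{\zeta\in\mathcal Q_i\mid\psi_b(\zeta)\ge0\}$.

**Remark 3.1.** The nets lie on spheres, which have dimension $d-1$. This is the source of the exponent in $\delta$. Monotonicity relative to $w_i$ will control the remaining radial direction.

## 4. Contractive Properties

**Theorem 4.1.** *For a suitable $C_0$, an iteration started from a profile of level $\mu$ uses at most $CT\Lambda^2$ rounds and produces a profile $(\omega_i^+)$ of level $\mu^+$. After it, the solution of (2.4) satisfies $\operatorname{Gap}(\bar x)\le512L\mu^+$.*

We prove this through four propositions. Their constants do not depend on $C_0$.

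### 4.1. Analysis of the prediction

We have $1\le\bar\omega_i\le3\tau^{-4}$, and $\operatorname{av}\bar\omega_i(z_i)\le3$ on $\mathcal V$. For any $z'\in\mathcal V$, Lemma 2.1 shows that

$$z''=\tfrac12(z'+z^*),\qquad E_i''=\tfrac\tau2I,\qquad r_i''=\bar\omega_i(z_i'')\tag{4.1}$$

is feasible in (3.4), with value at least $-C\Lambda$. All feasible values are at most $C$. The variables are bounded, and the objective tends to $-\infty$ if some $E_i$ degenerates. Hence the maximum $P$ is attained, and

$$-C\Lambda\le P\le C.\tag{4.2}$$

**Proposition 4.1.** *Let $(z,E,r)$ solve (3.4), and let $(z',E',r')$ be feasible with value $P'$. There are numbers $D_i\ge0$ with $\operatorname{av}r_iD_i\le P-P'$ such that*

*a) $D_i\ge c$ if $z_i'+E_i'\mathcal B$ does not contain $z_i+\frac12E_i\mathcal B$;*

*b) $\|z_i'-z_i\|_i+\|E_i^{-1}E_i'\|\le C(1+D_i)$.*

*Proof.* In the coordinates $E_i^{-1}(\zeta-z_i)$, the two ellipsoids of block $i$ are $\mathcal B$ and $y_i+M_i\mathcal B$, with $M_i$ symmetric positive definite. Here $\|y_i\|=\|z_i'-z_i\|_i$, $\|M_i\|=\|E_i^{-1}E_i'\|$ and $\det M_i=\det E_i'/\det E_i$.

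Move $(z,r)$ a fraction $t$ of the way to $(z',r')$, and use the ellipsoids given by Lemma 2.3, with matrices $A_i$. By convexity the resulting point is feasible. The derivative of the objective at $t=0$ is therefore nonpositive:

$$\operatorname{av}\Big(r_i\operatorname{tr}A_i+(r_i'-r_i)\big(\ln\det E_i-(n+1)(1+\ln r_i)\big)\Big)\le0.$$

Add $P-P'$ to both sides. With $\kappa_i=r_i'/r_i$, and with $\lambda_{ij}$ the eigenvalues of $M_i$, the left side becomes $\operatorname{av}r_iD_i$, where

$$D_i=(\kappa_i\ln\kappa_i-\kappa_i+1)+\sum_{j=1}^n\Big(\lambda_{ij}-\kappa_i-\kappa_i\ln\frac{\lambda_{ij}}{\kappa_i}\Big)+(\|y_i\|-n\|M_i-I\|)_+.$$

Every term is nonnegative. If $D_i\to0$, then successively $\kappa_i\to1$, $M_i\to I$ and $y_i\to0$. So $y_i+M_i\mathcal B\supset\frac12\mathcal B$ once $D_i$ is below a constant depending only on $n$. This proves a).

The first term is at least $\kappa_i-2$, so $\kappa_i\le2+D_i$. Since $2\ln t\le t$, the second gives $\lambda_{ij}\le2\kappa_i+2D_i$. The third gives $\|y_i\|\le D_i+n\|M_i-I\|$. This proves b). ∎

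**Proposition 4.2.** *In each pass, Step 2 is performed at most $CT\Lambda$ times. Its last solution satisfies*

$$\operatorname{av}r_i\|E_i^{-1}\|\le C\Lambda/\tau,\qquad\operatorname{av}r_i\|z_i'-z_i\|_i\le C\Lambda\quad\forall\,z'\in\mathcal V.\tag{4.3}$$

*Proof.* The solution computed after a round is feasible for the problem before that round. For $i\in\mathcal K$, its ellipsoid lies in the updated $\mathcal Q_i$ and cannot contain $z_i+\frac12E_i\mathcal B$. By Proposition 4.1 a), each failure of (3.5) lowers $P$ by at least $c/T$. Now (4.2) bounds the number of rounds.

Apply Proposition 4.1 b) to (4.1). Since $\operatorname{av}r_i\le3$, we obtain

$$\operatorname{av}r_i\big(\|z_i''-z_i\|_i+\tfrac\tau2\|E_i^{-1}\|\big)\le C\Lambda.$$

This holds in particular for $z'=z''=z^*$. The identity $z'-z=2(z''-z)-(z^*-z)$ then gives (4.3). ∎

**Proposition 4.3.** *In Step 3, every block $i\notin\mathcal K$ has $\beta_i>0$ and satisfies*

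$$q(h)\le16\beta_i\|h\|_i^2,\qquad\ell_{w_i}(\zeta)\le4\beta_i(1+\|\zeta-z_i\|_i),\qquad\forall\,h,\zeta\in\mathbb R^n.\tag{4.4}$$

*Moreover, at least half of the blocks in $\mathcal I$ are accepted.*

*Proof.* For $i\notin\mathcal K$, the point $\zeta_i$ remains in $\mathcal Q_i$. By (2.2) and the choice of $\zeta_i$,

$$0\le\ell_{w_i}(\zeta_i)\le-\gamma(\zeta_i)\le\beta_i.$$

In particular $\gamma\le0$ on $z_i+\frac14E_i\mathcal B$. For $\|h\|_i\le1/4$ we get

$$0\ge\gamma(z_i+h)+\gamma(z_i-h)=2q(h)-2\beta_i.$$

This proves the first inequality in (4.4). It also shows $\beta_i>0$, because $q$ takes positive values.

The affine function $\ell_{w_i}$ is nonnegative on $\zeta_i+\frac14E_i\mathcal B$. Hence $\ell_{w_i}(\zeta)\le\ell_{w_i}(\zeta_i)(1+4\|\zeta-\zeta_i\|_i)$, which gives the second inequality.

Next, (3.5) and $r_i\ge\omega_i(z_i)/L$ imply

$$\operatorname{av}_{\mathcal K}\omega_i(z_i)\le L/T,\qquad\operatorname{av}_{\mathcal K}\omega_i(z_i)^2\le NL^2/T^2.$$

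Before the last probe we had $z\in\mathcal V$, so (2.3) and (3.2) apply to $z$. Using $\min\{1,\mu\omega^2\}\le\sqrt\mu\,\omega$ and (3.3), we obtain

$$\operatorname{av}_{i\notin\mathcal K}\beta_i\le5\tau+\operatorname{av}_{\mathcal K}\gamma(z_i)\le\mu^+.\tag{4.5}$$

Recall that $r_i\ge m=N/|\mathcal I|$ on $\mathcal I$. By (3.5), at most $|\mathcal I|/4$ blocks of $\mathcal I$ lie in $\mathcal K$. By (4.5), at most $|\mathcal I|/8$ of the others fail the first test in (3.6). By (4.3), at most $C\Lambda\tau|\mathcal I|\le|\mathcal I|/8$ fail the second. ∎

Inequality (3.8) follows from (4.4), (3.6) and $\beta_i\le5$. The correction is therefore well defined.

### 4.2. Analysis of the correction

**Proposition 4.4.** *Steps 4–6 use at most $CT\Lambda^2$ evaluations of $f_i$. Afterwards,*

$$\gamma(\zeta)\le C\big(\delta\,|\zeta-z_i|_*^2+\ell_{w_i}(\zeta)+\tau\big),\qquad\forall\,\zeta\in\mathcal Q_i.\tag{4.6}$$

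*Proof.* Each set in (3.10) is a sphere or a spherical cap of diameter at most $6\rho$. Its net has at most $C\delta^{-(d-1)/2}=CT$ points. Hence $|\mathcal N|\le CT\Lambda$.

Fix $b\in\mathcal N$ and let $S=\{\zeta\in\mathcal Q_i\mid\psi_b(\zeta)\ge0\}$. We have $\|a\|\le7\tau^{-3}$ on $\mathcal Z_i$ and $\|b\|\le14\tau^{-3}$, so $|\psi_b|\le\tau^{-9}$ on $\mathcal Z_i$. Suppose that $\psi_b(\zeta)>\tau$ for some $\zeta\in\mathcal Q_i$. By concavity and Lemma 2.1, $S$ contains the ball

$$(1-t)\zeta+t(z_i^*+\tau\mathcal B),\qquad t=\tau^{10}/2.$$

At the centroid of $S$ we have $\gamma\ge\psi_b\ge0$. By (2.2) and Grünbaum's theorem, a probe multiplies the volume of $S$ by at most $1-1/e$. Thus each $b$ needs at most $C\Lambda$ probes. At the end,

$$\gamma(\zeta)\le\tau+\operatorname{dist}(a(\zeta),\mathcal N)^2,\qquad\forall\,\zeta\in\mathcal Q_i.\tag{4.7}$$

Now fix $\zeta\in\mathcal Q_i$ and put $b=a(\zeta)$. Let $\rho$ be the least element of $\mathcal R$ with $\rho\ge\|b-b_0\|$. By (3.9), $\rho^2\le\tau+4|\zeta-z_i|_*^2$. We claim that some $t\in[1/2,1]$ satisfies

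$$\operatorname{dist}(tb,\mathcal N)^2\le25\delta\rho^2+\tau.\tag{4.8}$$

If $\|b_0\|\ge4\rho$, take $t=(\|b_0\|-\rho)/\|b\|\in[3/5,1]$. Then $\|tb-b\|\le2\rho$, so $tb$ lies in the second set of (3.10).

If $\|b_0\|<4\rho$, then $\|b\|<5\rho$. When $\|b\|<\sqrt\tau$, take $t=1$ and use the origin. Otherwise choose $t$ so that $\|tb\|$ is the largest element of $\mathcal R$ not exceeding $\|b\|$, and use the first set of (3.10). This proves (4.8).

The point $\zeta_t=w_i+t(\zeta-w_i)$ lies in $\mathcal Q_i$, and $a(\zeta_t)=tb$. By (2.1), $q(\zeta-w_i)\ge\gamma(\zeta)$ and $\ell_{w_i}(w_i)=2\tau$. Therefore

$$\gamma(\zeta_t)=t^2q(\zeta-w_i)-\ell_{w_i}(\zeta_t)-3\tau\ \ge\ t^2\gamma(\zeta)-\ell_{w_i}(\zeta)-5\tau.$$

Bounding the left side by (4.7) and (4.8), and using $t\ge1/2$, gives (4.6). ∎

**Proof of Theorem 4.1.** By Proposition 4.3 there are at most $C\Lambda$ passes. Propositions 4.2 and 4.4 then bound the number of rounds by $CT\Lambda^2$.

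The functions $\omega_i^+$ are continuous and convex. Since $m<1/\tau$, (3.6) gives $1\le\omega_i^+\le\tau^{-1}(1+7\tau^{-2})\le\tau^{-4}$.

By (4.3) and $r_i\ge m$, the blocks accepted in one pass contribute at most $C\Lambda$ to $\operatorname{av}\omega_i^+$ on $\mathcal V$. The blocks never accepted contribute at most 1. Hence $\operatorname{av}\omega_i^+\le C\Lambda^2$ on $\mathcal V$.

For an accepted block, (3.6), (3.7) and (4.4) give

$$\ell_{w_i}(\zeta)\le32\mu^+\omega_i^+(\zeta),\qquad16\beta_i\|\zeta-z_i\|_i^2\le128\mu^+\omega_i^+(\zeta)^2.\tag{4.9}$$

Also $\|\zeta-z_i\|^2\le49$ on $\mathcal Z_i$, and $\tau\le\mu^+$. Applying (4.6) with both norms yields

$$\gamma(\zeta)\le C\big(\mu^+\omega_i^+(\zeta)+\delta\min\{1,\mu^+\omega_i^+(\zeta)^2\}\big),\qquad\forall\,\zeta\in\mathcal Q_i.$$

For a block never accepted, $\gamma\le5\le\mu^+\omega_i^+$. None of these constants depends on $C_0$. Choosing $C_0$ at least as large as all of them proves (3.1) and (3.2).

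Finally, let $\mathcal J$ be the set of accepted blocks. By (4.9) and (3.1), Lemma 2.2 applies with $\Theta=32L\mu^+$. ∎

## 5. Choice of Parameters and Convergence Rate

It suffices to prove Theorem 1.1 for $\varepsilon$ below a constant depending on $d$, since a larger tolerance can be replaced by that constant. The complete method is as follows.

**Initialization.** Set $\tau=\varepsilon^2$, $C_1=64C_0^3$ and

$$T=\Big\lceil C_1\Lambda^3\min\Big\{\varepsilon^{-\frac{d-1}{2(d+1)}},\ N^{\frac{d-1}{2d}}\Big\}\Big\rceil.\tag{5.1}$$

Let $\mathcal Q_i=\mathcal Z_i$, $\omega_i\equiv1$ and $\mu=1$.

**Iteration.** Repeat $\lceil\log_2(1/\tau)\rceil$ times: perform the prediction and the correction, and replace $(\omega_i),\mu$ by $(\omega_i^+),\mu^+$.

**Output.** Return a solution $\bar x$ of (2.4).

**Proof of Theorem 1.1.** By Theorem 4.1 the method uses at most $CT\Lambda^3$ rounds, which is (1.3). It remains to bound the gap. Note that $C_0L/T\le1/4$.

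If the first term attains the minimum in (5.1), then $\delta/T=T^{-(d+1)/(d-1)}\le\sqrt\varepsilon/(C_1\Lambda^3)$. Consequently,

$$\frac{C_0\delta\sqrt\mu\,L}T\le\frac\mu4+\Big(\frac{C_0L\delta}T\Big)^2\le\frac\mu4+\frac{C_0^4\,\varepsilon}{C_1^2\Lambda^2}.$$

If the second term attains it, then $\delta N/T^2=NT^{-2d/(d-1)}\le(C_1\Lambda^3)^{-2}$, so $C_0\delta\mu NL^2/T^2\le\mu/4$.

In both cases (3.3) gives

$$\mu^+\le\frac\mu2+5\tau+\frac{C_0^4\,\varepsilon}{C_1^2\Lambda^2}.$$

The final level is therefore at most $11\tau+2C_0^4\varepsilon/(C_1\Lambda)^2$. By Theorem 4.1,

$$\operatorname{Gap}(\bar x)\le5632\,C_0\Lambda^2\varepsilon^2+\varepsilon/4\le\varepsilon$$

for small $\varepsilon$. ∎

**Remark 5.1.** For $d=1$, each set in (3.10) has at most two points. One may then take $\delta=0$ and $T=\lceil C_1\Lambda^3\rceil$, and the proof gives $O(\ln^6(1/\varepsilon))$ rounds for every $N$. Theorem 1.2 shows that no such bound holds for $d=2$.

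## 6. A Matching Lower Bound

We construct instances in which an approximate solution identifies a hidden route, and the route can only be discovered a few steps at a time. The notation of this section is independent of Sections 2–5.

Let $b$ be a power of two, sufficiently large in terms of $d$, and let $T=b^{d-1}$. Let $p$ be the least power of two with $p\ge320\,dTb^2$, and put $N=4Tp^2$.

### 6.1. The blocks

Divide $[0,1]^{d-1}$ into $T$ cubes of side $1/b$, with centers $c_1,\dots,c_T$. Let $r=1/(2b)$, and let $e$ be the first unit vector. For hidden signs $\sigma_1,\dots,\sigma_T$, define

$$g(u)=u+\sum_{j=1}^T\sigma_j(r-\|u-c_j\|)_+\,e.$$

The summands are supported on balls with disjoint interiors and vanish on their boundaries, so their sum is 1-Lipschitz. Hence $g$ is monotone and 2-Lipschitz. It maps $[0,1]^{d-1}$ into itself.

On the polytope $\mathcal X=\{t(u,1)\mid0\le t\le1,\ u\in[0,1]^{d-1}\}\subset\mathbb R^d$, define

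$$f\big(t(u,1)\big)=t\big(g(u),\,-u^Tg(u)\big).$$

For $x=t(u,1)$ and $x'=t'(u',1)$ we have

$$f(x)^Tx'=tt'\,g(u)^T(u'-u)\ge-d,\qquad f(x)^Tx=0.\tag{6.1}$$

It follows that

$$(f(x)-f(x'))^T(x-x')=tt'(g(u)-g(u'))^T(u-u')\ge0,$$

so $f$ is monotone. It is bounded, and it is $C$-Lipschitz because $t'\|u-u'\|\le C\|x-x'\|$. Rescaling the variables and the values by constants depending on $d$ gives Assumption A and Lipschitz constant 1. This changes gaps by a constant factor, so we work without the rescaling.

An evaluation of $f$ depends on at most one sign, whose index is determined by the evaluation point.

Define the marked points $x^{j,\sigma}=(c_j-\sigma re/4,\,1)$. If $\sigma_j=\sigma$, then $g(c_j-\sigma re/4)=c_j+\sigma re/2$. We use blocks in *pairs* $(f,\tilde f)$, where $\tilde f$ has all signs reversed. If $\sigma_j=\sigma$, then (6.1) gives

$$f(x^{j,\sigma})^Tx^{j,-\sigma}+\tilde f(x^{j,-\sigma})^Tx^{j,\sigma}=\frac{r^2}2=\frac1{8b^2}.\tag{6.2}$$

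### 6.2. The feasible set

Take $2T$ disjoint copies of the affine plane over the field with $p$ elements. Fix $T$ slopes, labelled $1,\dots,T$, and consider only lines with these slopes. Each plane has $Tp$ lines, and each point lies on one line of each slope. Two distinct lines share at most one point.

Place a pair of blocks at every point, which gives $N$ blocks. An instance assigns to every line $\lambda$ a word $h_\lambda\in\mathbb F_2^p$, with one bit for each of its points. The sign $\sigma_j$ at a point is the bit at that point of the line of slope $j$, read as $\pm1$.

Let $\Gamma$ be a binary vector space with $T^2p$ elements.

**Lemma 6.1.** *For large $b$ there are linear codes $\mathcal H_0\subset\mathcal H\subset\mathbb F_2^p$ with $\mathcal H/\mathcal H_0\cong\Gamma^T$ such that*

*a) distinct words of $\mathcal H$ differ in more than $p/10$ positions;*

*b) any set of at most $p/10$ bits of a uniform word in any coset of $\mathcal H_0$ is uniformly distributed.*

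*Proof.* For large $b$ we have $T\log_2(T^2p)\le p/100$. Choose a uniformly random nested pair of subspaces of dimensions $p/2$ and $p/2+T\log_2(T^2p)$. There are at most $2^{0.47p}$ words of weight at most $p/10$. The expected number of nonzero ones in $\mathcal H\cup\mathcal H_0^\perp$ is at most $2^{0.47p}(2^{-0.49p}+2^{-0.5p})<1$.

Fix a pair for which there are none. Then a) holds. Also, the projection of $\mathcal H_0$ onto any set of at most $p/10$ coordinates is surjective, which gives b). ∎

A *route* is a sequence $R=(\lambda_t,h_t)_{t=1}^T$ of lines and words $h_t\in\mathcal H$ built as follows. The line $\lambda_1$ is fixed. Write the coset of $h_t$ as $(a_{t,1},\dots,a_{t,T})\in\Gamma^T$. For $t\ge2$, the *index*

$$\sum_{s<t}a_{s,t}\in\Gamma\tag{6.3}$$

selects $\lambda_t$, through a fixed enumeration, among the $T^2p$ lines of the first $T$ planes not yet visited. Every instance with all $h_\lambda\in\mathcal H$ has a unique *true route*, defined by $h_t=h_{\lambda_t}$.

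To each route $R$ associate a vector $x^R$. At a point of $\lambda_t$, its pair of blocks equals $(x^{j,\sigma},x^{j,-\sigma})$, where $j$ is the slope of $\lambda_t$ and $\sigma$ is the bit of $h_t$ at that point. All other blocks are zero. Define

$$\mathcal D=\operatorname{conv}\{x^R\mid R\text{ is a route}\}.$$

This polytope is the same for all instances.

**Proposition 6.1.** *Let $R$ be the true route. If $\bar x$ is a convex combination of route vectors in which $x^R$ has weight at most $1/2$, then $\operatorname{Gap}(\bar x)\ge c\,T^{-2(d+1)/(d-1)}$.*

*Proof.* Let $R'\ne R$. Only points used by both routes contribute to $F(x^R)^Tx^{R'}$, and each route uses at most one line in each plane.

If the routes use different lines in a plane, these share at most one point. By (6.1), that plane contributes at least $-2d$. If they use the same line, a point contributes zero when their bits agree and $1/(8b^2)$ when they differ, by (6.1) and (6.2).

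At the first step where the routes differ, they have the same line and different words. Lemma 6.1 a) therefore gives

$$F(x^R)^Tx^{R'}\ge\frac p{80b^2}-2dT\ge\frac p{160b^2}.$$

Take $u=x^R$ in (1.2). Since $F(x^R)^Tx^R=0$,

$$\operatorname{Gap}(\bar x)\ge\frac p{320b^2N}=\frac1{1280\,b^2Tp}\ge\frac c{b^4T^2}.$$

Substituting $b=T^{1/(d-1)}$ completes the proof. ∎

### 6.3. Finding the true route

**Proposition 6.2.** *Let the words $h_\lambda$ be independent and uniform in $\mathcal H$. A method with a predetermined schedule of $2^{-12}TN$ block evaluations identifies the true route with probability at most $1/3$.*

*Proof.* Fix the random choices of the method. Regard each evaluation as reading one bit of one word. Divide the schedule into $T/4$ stages of $2^{-10}N$ evaluations each.

Before a stage, call a line *bad* if the method has already read more than $p/20$ of its bits, or if more than $p/20$ evaluations of the coming stage are scheduled at its points. Each point lies on $T$ lines, so the number of bad lines is at most

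$$\frac{20}p\big(2^{-12}TN+2^{-10}TN\big)=\frac{400}{4096}\,T^2p<\frac{|\Gamma|}{10}.\tag{6.4}$$

For the analysis, introduce a referee who keeps a *current line*, initially $\lambda_1$. Before each stage, the referee reads the whole word of the current line. The referee then follows the true route, reading the word of each bad line encountered. The first line that is not bad becomes current and is not read. If the route is exhausted, the referee stops.

Every bit read by the method or the referee is selected on the basis of bits read earlier. Conditional on this joint history, the words therefore remain independent, and each is uniform subject to its known bits. At the end of a stage, at most $p/10$ bits of the current line are known. By Lemma 6.1 b), its coset is then uniform and independent of all other words. The same holds before the first stage.

Consider a turn of the referee with current line $\lambda_t$. Condition on the history and on all other words. The components $a_{t,t+1},\dots,a_{t,T}$ are independent and uniform. The index (6.3) of a later line $\lambda_s$ equals $a_{t,s}$ plus a function of the preceding indices and the fixed words. Hence the indices of all later lines are independent and uniform.

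By (6.4), each successive line is bad with conditional probability at most $1/10$. The referee thus reads at most $10/9$ words per turn in expectation, and at most $5T/18$ in all. By Markov's inequality, the route is exhausted with probability at most $5/18$.

If it is not exhausted, the coset of the current line is still uniform when the method stops. The guess is then correct with probability at most $|\Gamma|^{-T}\le1/18$. ∎

**Proof of Theorem 1.2.** Choose the least sufficiently large power of two $b$ with $T=b^{d-1}\ge2^{12}k$. Then $T\le Ck$ and $N\le CT^3b^4=O(k^{3+4/(d-1)})$. Pad the schedule to length $2^{-12}TN$.

Write the output $\bar x$ as a convex combination of route vectors by a fixed rule, and guess a route of largest weight. By Proposition 6.2, the guess is wrong with probability at least $2/3$. In that event the true route has weight at most $1/2$, and Proposition 6.1 gives the asserted gap. Averaging over the instances, some fixed instance has the same property. ∎

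## 7. Conclusion

For bounded monotone blocks of fixed dimension $d\ge2$, coupled through a known compact convex set, the number of rounds needed for a weak gap $\varepsilon$ per block is $\varepsilon^{-(d-1)/(2d+2)}$, up to logarithmic factors, in the worst case over $N$. The exponent is unchanged by Lipschitz continuity, by randomization, and by using the newest values in any predetermined order of the blocks.

The lower bound does not cover methods that select blocks in response to the observed values, as in [4]. We also do not claim that the high-accuracy bound $N^{(d-1)/(2d)}$ in (1.3) is optimal. Finally, the constants may grow rapidly with $d$, and it remains open whether the optimal exponent can be attained with subproblems simple enough for large networks.
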